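# ON THE UNIFORM CONSISTENCY OF CROSS-VALIDATED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $Y_i=\theta(i/n)+\varepsilon_i$, where $\varepsilon_1,\varepsilon_2,\dots$ is a nondegenerate i.i.d. sequence with mean zero, and let the bandwidth of the kernel estimate be chosen by unrestricted least squares cross-validation. For a class of compactly supported Lipschitz kernels, we ask when the fitted curve converges to $\theta$ uniformly on $[0,1]$. For a Hölder continuous $\theta$, it does so almost surely under every such error law if and only if $\theta$ has zero quadratic variation, in the sense that

$$\int_0^{1-h}[\theta(t+h)-\theta(t)]^2\,dt=o(h).$$

The same convergence holds for every continuous $\theta$ of bounded variation. No variance is needed, and for nonconstant $\theta$ no deterministic sequence of bandwidths has this property. Almost sure uniform convergence holds throughout the Hölder class of exponent $\beta\in(0,1/2)$ if and only if $E|\varepsilon_1|^{1+1/(2\beta)}<\infty$. Thus the critical moment jumps from 2 to 1 at $\beta=1/2$. For normal errors we find the critical modulus of continuity.

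**1. Introduction.** Wong (1983) proved that the kernel estimate of Nadaraya (1964) and Watson (1964), cross-validated over all bandwidths, is strongly consistent in average squared error. He assumed an equally spaced design, a Hölder continuous regression function and four error moments. The subsequent theory of bandwidth and smoother selection is far more precise; see Rice (1984), Härdle and Marron (1985), Li (1987), Härdle, Hall and Marron (1988) and Kneip (1994). These papers also concern quadratic loss, and they assume at least a finite variance. Collomb, Sarda and Vieu (1985) treat weak pointwise consistency.

A small average squared error does not show that the fitted curve resembles the true one, since it allows tall narrow spikes. To read a maximum or a level crossing from the fit, one wants uniform convergence. This is known for deterministic bandwidths; see Mack and Silverman (1982) and, for fixed designs, Matsuoka and Torrent (2026). The closest earlier work is that of Einmahl and Mason (2005) on random designs. It covers any data-driven bandwidth that stays in a prescribed deterministic range, given a moment of order above two. It does not say whether cross-validation stays in such a range. One might expect trouble under heavy tails, where least squares cross-validation is regarded as unreliable (Leung, 2005). I know of no earlier necessary and sufficient conditions for its uniform consistency. This paper gives such conditions for Wong's design.

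The observations are

$$Y_i=\theta(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and the estimate with kernel $K$ and bandwidth $\lambda$ is

$$\hat\theta(t,\lambda)=\sum_j K[(t_j-t)/\lambda]\,Y_j\Big/\sum_j K[(t_j-t)/\lambda]. \tag{2}$$

Write $\hat\theta_{-i}$ for (2) with the term $j=i$ removed from both sums. Let $\lambda^*$ be any measurable global minimizer of

$$\mathrm{CV}(\lambda)=n^{-1}\sum_i[\hat\theta_{-i}(t_i,\lambda)-Y_i]^2. \tag{3}$$

The loss to be studied is $\mathrm{SUP}(\lambda^*)$, where $\mathrm{SUP}(\lambda)=\sup_{0\le t\le1}|\hat\theta(t,\lambda)-\theta(t)|$.

Here is why quadratic variation appears. Let $k=n\lambda$ and $V^2=\sum\varepsilon_i^2$. A single error can be almost as large as $V$, and it then leaves a spike of height about $V/k$. The part of $n\mathrm{CV}$ that depends on $k$ is roughly $V^2/k$ plus the summed squared bias. Zero quadratic variation makes the latter $o(k)$, which forces $k/V\to\infty$. So the sensitivity of (3) to large errors is what protects the fit from them. The main work is to justify this almost surely, over all bandwidths, with only a first moment.

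**2. Statement of results.** The following conditions are in force throughout.

- (A1): $t_i=i/n$.
- (A2): $K$ is even, positive on $(-1,1)$, zero elsewhere, and Lipschitz on the real line with a derivative of bounded variation.
- (A3): the errors are the first $n$ terms of one i.i.d. sequence, with $E\varepsilon_1=0$ and $P(\varepsilon_1\ne0)>0$.
- (A4): $\theta$ is continuous on $[0,1]$.

Condition (A2) is narrower than Wong's. It admits the Epanechnikov, triangular and biweight kernels, but not the rectangular one. The criterion (3) is undefined for $\lambda\le1/n$ and constant on $(1/n,2/n]$. We therefore minimize over $[2/n,\infty]$, where $\lambda=\infty$ means equal weights.

Let $\omega$ be the modulus of continuity of $\theta$, and put

$$\varphi(h)^2=\sup_{0<u\le\min(h,1)}\int_0^{1-u}[\theta(t+u)-\theta(t)]^2dt .$$

Say that $\theta$ has *zero quadratic variation* if $\varphi(h)^2=o(h)$ as $h\to0$. This is the regularized notion of Russo and Vallois (1995). It holds for every Hölder function of exponent above $1/2$.

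Put $k=n\lambda$, $k^*=n\lambda^*$, $\bar k=\min(k,n)$, and

$$V=V_n=\Big(\sum_{i\le n}\varepsilon_i^2\Big)^{1/2},\qquad M=M_n=\max_{i\le n}|\varepsilon_i|.$$

Since $M=o(n)$ a.s. and $V^2\le M\sum|\varepsilon_i|$, the strong law gives

$$V/n\to0,\qquad \liminf V^2/n>0\quad\text{a.s.} \tag{4}$$

We also write $\theta$ for the vector of the $\theta_i=\theta(t_i)$. The norm $\|\cdot\|$ is Euclidean, and $(\nabla g)_i=g_{i+1}-g_i$. For $l\ge1$, the discrete counterpart of $\varphi$ is

$$\Phi(l)^2=\max_{1\le\alpha\le\min(l,n-1)}\ \sum_{i\le n-\alpha}(\theta_{i+\alpha}-\theta_i)^2 .$$

Let $W_k$ be the matrix taking $Y$ to the vector of the $\hat\theta_{-i}(t_i,\lambda)$, and let $b_k=W_k\theta-\theta$. Since $W_k$ reproduces constants,

$$n\mathrm{CV}(\lambda)=\|b_k+W_k\xi-\xi\|^2 \tag{5}$$

whenever $\xi_i=\varepsilon_i-\mu$ for some number $\mu$. For an interval $I$ of indices, let $T(I)=\sum_{i,j\in I,\,i\ne j}\xi_i\xi_j$.

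In the lemmas, $c$ and $C$ are positive constants depending only on $K$. In the proofs of the theorems they may also depend on $\theta$ and on the error law.

The first lemma describes the noise on its own random scale $V$.

LEMMA 1. *With probability 1 there are numbers $\mu_n\to0$ and $\Lambda=\Lambda_n$, with $V/\Lambda\to0$ and $\Lambda/n\to0$, such that the following hold for large $n$. Here $\xi_i=\varepsilon_i-\mu_n$ and $e(k)=V^2/\min(k,\Lambda)$.*

(a) *Uniformly in $k\in[2,\infty]$, $\xi\cdot W_k\xi=o(e(k))$ and $\|W_k\xi\|^2\le Ce(k)$. If $k\le\Lambda$, then also $\|W_k\xi\|^2\ge ce(k)$.*

(b) *For $2\le k\le\Lambda$ and every $g\in\mathbb R^n$, $|\xi\cdot g|\le CVk^{-1/2}(\|g\|+k\|\nabla g\|)$.*

(c) *Uniformly over intervals $I\subset\{1,\dots,n\}$, $T(I)=o(V^2(1+|I|/\Lambda))$.*

(d) *For each fixed $A$, $\sum_{0<|i-j|\le AV}\xi_i^2\xi_j^2=o(V^4)$.*

The second lemma is a quantitative form of Wong's observation that cross-validation itself forces $n\lambda^*\to\infty$.

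LEMMA 2. *With probability 1, for all large $n$, simultaneously for all $\theta$ and all $L\in[2,\Lambda]$,*

$$\|b_{k^*}\|^2+\frac{V^2}{\min(k^*,\Lambda)}\le C\Big[\Phi(L)^2+\frac{V^2}{L}\Big].$$

The third lemma passes from the bandwidth to the uniform error. Let $U(k)$ be the supremum over $t$ of the absolute value of (2), with $\varepsilon_j$ in place of $Y_j$.

LEMMA 3. *For every $k\ge2$,*

$$U(k)\le C\bar k^{-1}\max_{|I|\le3\bar k}\Big|\sum_{i\in I}\varepsilon_i\Big|. \tag{6}$$

*With probability 1, $\mathrm{SUP}(\lambda^*)=U(k^*)+o(1)$, and along any subsequence:*

(a) *$U(k^*)\to0$ if $k^*/V\to\infty$;*

(b) *$U(k^*)\to0$ if $\liminf k^*/V>0$ and $M/V\to0$;*

(c) *$\liminf U(k^*)>0$ if $k^*=O(V)$ and $V=O(M)$.*

The last lemma shows that roughness of $\theta$ at scale $h$ keeps $\lambda^*$ below a multiple of $h$.

LEMMA 4. *Fix $\tau\in(0,1/2]$ and $B\ge1$, and let $\psi(t)=\max(t^\tau,t^{3/4})$. There are $\eta\in(0,1)$ and $D>1$, depending only on $\tau$, $B$ and $K$, with the following property. With probability 1, for all large $n$, we have $k^*\le Dnh$ for every $h\le1/D$ such that*

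$$\varphi(th)\le B\psi(t)\varphi(h)\quad\text{for all }t\ge\eta, \tag{7}$$

$$2\le\eta nh\le\Lambda,\qquad V\le\eta nh^{1/2}\varphi(h),\qquad \omega(1/n)\le\eta\varphi(h). \tag{8}$$

The lemmas are proved in Section 3. They lead to the main result.

THEOREM 1. *Let $\theta$ be Hölder continuous with some exponent $\beta\in(0,1]$. The following are equivalent.*

(i) *$\mathrm{SUP}(\lambda^*)\to0$ a.s. for every error law satisfying* (A3).

(ii) *$\mathrm{SUP}(\lambda^*)\to0$ in probability for every symmetric error law satisfying* (A3).

(iii) *$\theta$ has zero quadratic variation.*

*Statement* (i) *also holds for every continuous $\theta$ of bounded variation, Hölder or not.*

PROOF. *Sufficiency.* Suppose that

$$\Phi(l)^2=o(l)\quad\text{whenever } l=o(n)\text{ and }\liminf l/\sqrt n>0. \tag{9}$$

Fix $A$ and take $L=AV$ in Lemma 2. By (4) and (9), $V^2/k^*\le CV/A+o(V)$, with $C$ independent of $A$. Hence $k^*/V\to\infty$ a.s., and Lemma 3(a) gives (i).

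If $\theta$ has total variation $\mathrm{TV}(\theta)<\infty$, then $\Phi(l)^2\le l\,\omega(l/n)\,\mathrm{TV}(\theta)$, and (9) holds.

Suppose instead that $\theta$ is Hölder and satisfies (iii). For $h\le1/n$, let $m_i(h)$ be the average of $\theta$ over $[t_i-h,t_i]$. Then

$$m_i(h/2)-m_i(h)=h^{-1}\int_{t_i-h}^{t_i-h/2}[\theta(t+h/2)-\theta(t)]\,dt .$$

The ranges of integration are disjoint, so $\|m(h/2)-m(h)\|^2\le\varphi(h)^2/h\le C$. Start from $h=1/n$. After $O(\log n)$ halvings the Hölder condition gives $\|m(h)-\theta\|\le1$, and therefore $\|m(1/n)-\theta\|\le C\log n$. By Jensen's inequality, the vector of lag-$\alpha$ differences of $m(1/n)$ has norm at most $\sqrt n\,\varphi(\alpha/n)$. Thus

$$\Phi(l)\le\sqrt n\,\varphi(l/n)+C\log n,$$

and (9) holds again.

*Necessity.* Plainly (i) implies (ii). Suppose that (iii) fails, so that $\varphi(u_j)\ge cu_j^{1/2}$ for some $u_j\to0$. We first locate scales to which Lemma 4 applies, with $\tau=\beta/2$ and $B=1$.

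The continuous function $h\mapsto\varphi(h)/\psi(h/u_j)$ tends to zero at $0$ and at $\infty$. Let $h_j$ maximize it. Since $\psi(st)\le\psi(s)\psi(t)$, condition (7) holds at $h_j$. Also $\varphi(h_j)\ge\varphi(u_j)\psi(h_j/u_j)$. Using $\psi(t)\ge t^{1/2}$ and $\psi(t)\ge t^{3/4}$ in turn gives

$$\varphi(h_j)\ge ch_j^{1/2},\qquad \varphi(h_j)\ge ch_j^{3/4}u_j^{-1/4}.$$

As $\varphi$ is bounded, the second inequality shows that $h_j\to0$.

Put $\rho_j=\eta h_j^{1/2}\varphi(h_j)/2$, so that $\rho_j\ge ch_j$, and pass to a subsequence with $\sum\rho_j<\infty$. Starting from $n_0=1$, choose integers $n_j\ge4n_{j-1}$ so large that

$$\eta n_jh_j\ge2,\qquad\omega(1/n_j)\le\eta\varphi(h_j),\qquad \sqrt{n_j}\,\max_{1\le i<j}n_i\rho_i\le n_j\rho_j .$$

Let $\varepsilon_1$ take each of the values $\pm n_j\rho_j$, $j\ge1$, with probability $1/(2n_j)$, and let it be zero otherwise. This law is symmetric, and $E|\varepsilon_1|=\sum\rho_j<\infty$.

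Let $E_j$ be the event that exactly one of the first $n_j$ errors has absolute value $n_j\rho_j$, and that all the others are smaller in absolute value. Then

$$P(E_j)\ge(1-4/(3n_j))^{n_j}\ge(2/3)^4 .$$

On $E_j$, at $n=n_j$, we have $cnh_j\le M\le V\le2M=\eta nh_j^{1/2}\varphi(h_j)$. Since $\Lambda/V\to\infty$, condition (8) holds there for large $j$. Lemma 4 gives $k^*\le Dnh_j\le CV$. By Lemma 3(c), almost surely, $\mathrm{SUP}(\lambda^*)$ is eventually bounded away from zero along those $n_j$ for which $E_j$ occurs.

If (ii) held, $\mathrm{SUP}(\lambda^*)$ would tend to zero a.s. along a subsequence of the $n_j$. But $E_j$ occurs infinitely often along that subsequence with probability at least $(2/3)^4$. This is a contradiction. ∎

For rougher functions, the next theorem identifies the error laws that are allowed.

THEOREM 2. *Let $\theta$ be Hölder continuous with exponent $\beta\in(0,1/2]$. Then $\mathrm{SUP}(\lambda^*)\to0$ a.s. provided that*

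$$E|\varepsilon_1|^{1+1/(2\beta)}<\infty\ \text{ if }\beta<1/2,\qquad M_n/V_n\to0\text{ a.s. if }\beta=1/2. \tag{10}$$

*If also $\varphi(h)\ge ch^\beta$ for all small $h$, then* (10) *is necessary.*

The Weierstrass function $\sum_r2^{-\beta r}\cos(2\pi2^rt)$ satisfies both hypotheses on $\theta$. So (10) is necessary and sufficient for strong uniform consistency throughout the Hölder class. At $\beta=1/2$, a finite variance implies (10). In particular, Wong's fourth moment condition guarantees strong uniform consistency on the class exactly when $\beta\ge1/6$.

PROOF. Put $p=1+1/(2\beta)$ and $k_n=n(V/n)^{2/(2\beta+1)}$. By (4), eventually $cn^{1/p}\le k_n\le V$. Moreover $\Phi(k_n)^2\le Cn(k_n/n)^{2\beta}=CV^2/k_n$. Lemma 2 therefore gives $k^*\ge ck_n$.

If $\beta=1/2$, then $k_n=V$, and sufficiency follows from Lemma 3(b). If $\beta<1/2$, then $p>2$, and we need a strong law for moving averages of the kind studied by Lai (1974). By Komlós, Major and Tusnády (1976) and Major (1976), if $E|\varepsilon_1|^p<\infty$ then the partial sums can be coupled with a multiple of Brownian motion to within $o(n^{1/p})$ a.s. Hence

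$$\Big|\sum_{i\in I}\varepsilon_i\Big|\le C(|I|\log n)^{1/2}+o(n^{1/p})$$

uniformly over $I\subset\{1,\dots,n\}$. Now (6) gives $U(k^*)\to0$.

For necessity, suppose that $\varphi(h)\ge ch^\beta$ and that $\mathrm{SUP}(\lambda^*)\to0$ a.s. Condition (7) holds for all small $h$, with $\tau=\beta$ and a fixed $B$. Take $h=Ak_n/n$. Since $nh^{\beta+1/2}=A^{\beta+1/2}V$ and $nh\to\infty$, condition (8) holds eventually if the constant $A$ is large. Thus $k^*\le Ck_n\le CV$. Lemma 3(c) now forces $M/V\to0$ a.s., which settles the case $\beta=1/2$.

Let $\beta<1/2$ and suppose that $E|\varepsilon_1|^p=\infty$. We claim that for some $r\ge2$,

$$E|\varepsilon_1|^r=\infty\quad\text{and}\quad k^*\le C_0n^{1/r}\text{ eventually, a.s.} \tag{11}$$

If the variance is finite, take $r=p$. Otherwise use the theorem of O'Brien (1980) that $M_n/V_n\to0$ in probability only if $E\varepsilon_1^21\{|\varepsilon_1|\le x\}$ is slowly varying. It follows that $E|\varepsilon_1|^s<\infty$ for all $s\in(0,2)$, so $V\le(\sum|\varepsilon_i|^s)^{1/s}=O(n^{1/s})$ a.s. Taking $s$ close to 2 gives $k_n=o(n^{1/2})$, and (11) holds with $r=2$.

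Fix a small $\delta>0$ and define

$$F_n=\{|\varepsilon_n|>n^{1/r}\},\qquad F_n'=\Big\{\max_{l\le C_0n^{1/r}}|\varepsilon_{n-1}+\dots+\varepsilon_{n-l}|\le\delta n^{1/r}\Big\}.$$

The $F_n$ are independent with $\sum P(F_n)=\infty$, and $P(F_n')\to1$ by the law of large numbers. The event that $n$ is the last index in $[m,m']$ at which $F_n$ occurs is independent of $F_n'$. Therefore

$$P\Big(\bigcup_{n=m}^{m'}(F_n\cap F_n')\Big)\ge\inf_{n\ge m}P(F_n')\cdot P\Big(\bigcup_{n=m}^{m'}F_n\Big),$$

and so $F_n\cap F_n'$ occurs infinitely often a.s. For such $n$, the smoothed noise at $t=1$ has a numerator of absolute value at least $(K(0)-C\delta)n^{1/r}$, by summation by parts. Its denominator is at most $Cn^{1/r}$. Hence $U(k^*)$ does not tend to zero, a contradiction. ∎

Even with normal errors, continuity alone is not enough.

THEOREM 3. *Let the errors be normal. If $\omega(h)^2\log(1/h)\to0$ as $h\to0$, then $\mathrm{SUP}(\lambda^*)\to0$ a.s. There is a $\theta$ with $\omega(h)^2\log(1/h)$ bounded on $(0,1)$ for which $\mathrm{SUP}(\lambda^*)$ does not tend to zero in probability.*

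PROOF. Here $V^2/n\to\sigma^2=E\varepsilon_1^2$, and always $\Phi(L)^2\le n\omega(L/n)^2$. Under the first hypothesis, Lemma 2 with $L=A\log n$ and $A$ arbitrary gives $k^*/\log n\to\infty$. Eventually $|\sum_I\varepsilon_i|\le C(|I|\log n)^{1/2}$ for all $I$, so (6) proves the first assertion.

For the second, let $\theta(t)=\sum_ja_j\cos(2\pi f_jt)$ with $a_j=(\log f_j)^{-1/2}$. The integers $f_j\ge3$ increase so fast that $a_{j+1}/a_j\to0$ and $\sum_{i<j}a_if_i\le a_jf_j^{3/4}$. Treating the terms $i<j$, $i=j$ and $i>j$ separately gives, for large $j$,

$$\omega(t/f_j)\le C(a_jt^{3/4}+a_{j+1})\quad(t>0),\qquad\varphi(1/f_j)\ge a_j. \tag{12}$$

The first bound, used for $1/f_{j+1}\le h\le1/f_j$, shows that $\omega(h)^2\log(1/h)$ is bounded. Lemma 2 then gives $k^*\ge c\log n$.

Take $h=1/f_j$ and $n=\lceil Af_j\log f_j\rceil$. By (12), condition (7) holds for large $j$, with $\tau=1/2$ and a constant $B$ that does not depend on $\eta$. Condition (8) holds eventually if $A>\sigma^2/\eta^2$. So $k^*\le C_0\log n$ along these $n$.

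Windows this short are subject to the phenomenon of Erdős and Rényi (1970). Divide the sample into blocks of length $m=\lceil3C_0\log n\rceil$. Call a block tilted if its partial sums satisfy $|S_l-\delta l|\le m^{2/3}$ for all $l\le m$. If the errors had mean $\delta$, this would have probability tending to one. By the normal likelihood ratio, its actual probability is at least $n^{-1/2}$ when $\delta>0$ is small and $n$ is large. Hence some block is tilted with probability tending to one. At its center the smoothed noise is $\delta+O(m^{2/3}/k^*)=\delta+o(1)$. ∎

REMARK 1. For nonconstant $\theta$, no deterministic sequence $\lambda_n\ge2/n$ has property (ii) of Theorem 1. If $\lambda_n$ does not tend to zero, neither does the bias (see the proof of Lemma 3). If $\lambda_n\to0$, choose $n_j\ge2^j$ with $\sum\lambda_{n_j}<\infty$. Take a symmetric law with mass $1/n_j$ at absolute value $n_j\lambda_{n_j}$ and the remaining mass at zero. With probability at least $1-e^{-1}$, one of the first $n_j$ errors has that size. For at least one of its two signs, the fit at its design point is in error by at least $c$.

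REMARK 2. The failures above are due to cross-validation and not to kernel smoothing. By (4) and by (18) below, the choice $k=[n(\|Y\|+\sqrt n)]^{1/2}$ is strongly uniformly consistent under (A1)–(A4) alone.

**3. Proof of the lemmas.** We first record some facts about the weights. The entries of $W_k$ are $w_{ij}=K[(j-i)/k]/G_i$ for $j\ne i$, where $G_i=\sum_{j\ne i}K[(j-i)/k]$. By (A2),

$$c\bar k\le G_i\le C\bar k,\qquad|G_{i+1}-G_i|\le C,\qquad c/\bar k\le\sum_iw_{ij}^2\le C/\bar k. \tag{13}$$

The denominator in (2) also lies between $c\bar k$ and $C\bar k$. Thus $w_{ij}\le C/\bar k$, and $|w_{i+1,j}-w_{ij}|\le C/\bar k^2$ unless $j\in\{i,i+1\}$.

The triangle inequality gives $\Phi(l')\le3(l'/l)\Phi(l)$ for $l'\ge l$. Since the rows of $W_k$ sum to one,

$$(b_k)_i=\sum_jw_{ij}(\theta_j-\theta_i),\qquad(\nabla W_k\theta)_i=\sum_j(w_{i+1,j}-w_{ij})(\theta_j-\theta_i).$$

Minkowski's inequality, applied over the lags $j-i$, now yields

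$$\|b_k\|\le C\Phi(\bar k),\qquad\|\nabla W_k\theta\|\le C\Phi(\bar k)/\bar k. \tag{14}$$

PROOF OF LEMMA 1. For a matrix $H$, write $H^\circ[x]=\sum_{i\ne j}H_{ij}x_ix_j$. In Steps 1 and 2, $T(I)$ is formed from $x$ in place of $\xi$. For finite $k$, let $\kappa_k$ be the probability vector on the integers proportional to $K(\alpha/k)1\{\alpha\ne0\}$.

*Step 1: a maximal inequality.* Let $N\ge4$ and $L\in[2,N]$ be powers of two. For $x\in\mathbb R^{2N}$, let $Z_L(x)$ be the supremum of the following quantities:

- $|T(I)|/L$, for intervals $I\subset\{1,\dots,2N\}$ with $|I|\le16L$;
- $|Q_n(k)|$, for $n\le2N$ and $k\in[L,2L]$, where $Q_n(k)=\sum_{i,j\le n,\,i\ne j}\gamma_k(i-j)x_ix_j$ and $\gamma_k$ is either $\kappa_k$ or $\kappa_k*\kappa_k$.

We claim that if the $x_i$ are independent, with mean zero and variance at most $s^2$, then

$$EZ_L(x)^2\le Cs^4N/L. \tag{15}$$

An interval with $2^r<|I|\le2^{r+1}$ can be cut, just after a multiple of $2^r$, into intervals $I'$ and $I''$. Writing $S(I)=\sum_Ix_i$, we have

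$$T(I)=T(I')+T(I'')+2S(I')S(I'').$$

Fix the cut. As $I'$ grows to the left, $T(I')$ and $S(I')$ are martingales. The same is true on the right, and the two sides are independent. By Doob's inequality, the maximum of $T(I)^2$ for this cut has mean at most $C4^rs^4$. There are at most $2N/2^r$ cuts. Summing over $r$ gives $E\max_{|I|\le16L}T(I)^2\le CNLs^4$, as required.

Next, $\gamma_k(\alpha)$ vanishes for $|\alpha|>4L$ and is Lipschitz in $k$, with $|\gamma_k|\le C/L$ and $|\partial_k\gamma_k|\le C/L^2$. We have

$$\sup_k|Q_n(k)|\le|Q_n(L)|+\int_L^{2L}|\partial_kQ_n(k)|\,dk .$$

Both $Q_n(L)$ and $\partial_kQ_n(k)$ are martingales in $n$. Their variances are at most $Cs^4N/L$ and $Cs^4N/L^3$ respectively. The inequalities of Doob and Minkowski complete the proof of (15).

*Step 2: the ends of the design.* Let $N<n\le2N$ and $k\in[2,\infty]$, and choose $L$ as above with $L\le\bar k\le2L$. We claim that for every $x$,

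$$|W_k^\circ[x]|+|(W_k^{\mathsf T}W_k)^\circ[x]|\le CZ_L(x). \tag{16}$$

For a matrix $H$ on a square $J\times J$, let $|H|_*$ be the sum of the absolute mixed second differences of $H$, extended by zero. Then $H$ is a linear combination of indicators of rectangles $I\times I'$, where $I$ and $I'$ are initial segments of $J$. The absolute values of the coefficients add up to at most $|H|_*$. For initial segments $I\subset I'$, the off-diagonal form of the rectangle is $[T(I)+T(I')-T(I'\setminus I)]/2$. Hence

$$|H^\circ[x]|\le2|H|_*\max_{I\subset J}|T(I)|. \tag{17}$$

Let $|J|\le8\bar k$. The matrix $K[(j-i)/k]/G_i$ agrees with $W_k$ off the diagonal, and on $J\times J$ it has $|\cdot|_*\le C/\bar k$. This follows from (13), because the absolute first differences of $K(\alpha/k)$ sum to at most $C$ and its absolute second differences sum to at most $C/k$. The same bound holds for $W_k^{\mathsf T}W_k$, which on $J\times J$ is a sum of $O(\bar k)$ matrices $ff^{\mathsf T}$ with $f$ of total variation at most $C/\bar k$. For $k\le n$ it also holds, for the same reasons, for $\kappa_k(i-j)$ with its diagonal filled in and for $(\kappa_k*\kappa_k)(i-j)$.

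If $k\ge n/8$, apply (17) with $J=\{1,\dots,n\}$. If $k<n/8$, then $W_k$ and $W_k^{\mathsf T}W_k$ agree with $\kappa_k(i-j)$ and $(\kappa_k*\kappa_k)(i-j)$ outside two corner squares of side at most $2k$. Apply (17) to the differences on these squares. In both cases (16) follows.

*Step 3: summation over all possible sizes of $V$.* For $v=1,2,4,\dots$, put

$$\mu(v)=E\varepsilon_11\{|\varepsilon_1|\le v\},\qquad x_i=\varepsilon_i1\{|\varepsilon_i|\le v\}-\mu(v),\qquad q=q(v)=E\min(\varepsilon_1^2/v^2,1).$$

Then (15) applies with $s^2=v^2q$. Fix $\delta>0$. Let $\mathcal B(N,v)$ be the event that $V_N\le v$ and $Z_L(x)>\delta(v^2/L+v)$ for some $L$.

Cut $\{1,\dots,2N\}$ into eight equal blocks. Let $x^{(r)}$ equal $x$ on block $r$ and zero elsewhere. Every quadratic form $Q$ satisfies

$$Q[x]=\sum_{r<r'}Q[x^{(r)}+x^{(r')}]-6\sum_rQ[x^{(r)}].$$

So $Z_L(x)\le6\sum_yZ_L(y)$, where $y$ runs over the 36 vectors on the right. Each $y$ satisfies (15), and each is independent of some $N/2$ of the first $N$ errors. If $V_N\le v$, the squares of those $N/2$ errors add up to at most $v^2$. This has probability at most

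$$e\,[E\exp(-\varepsilon_1^2/v^2)]^{N/2}\le e^{1-Nq/4}.$$

Independence and Chebyshev's inequality give

$$P(\mathcal B(N,v))\le C\delta^{-2}e^{-Nq/4}Nq^2\sum_L\min(L,v^2/L)\le C\delta^{-2}\,vq\cdot Nq\,e^{-Nq/4}.$$

The sum of $Nqe^{-Nq/4}$ over powers of two $N$ is at most an absolute constant. Moreover

$$\sum_vvq(v)=E\sum_v\min(\varepsilon_1^2/v,\,v)\le4E|\varepsilon_1|<\infty.$$

Thus, with probability 1, only finitely many of the events $\mathcal B(N,v)$ occur.

The same argument applies to $\sum x_i^2x_j^2$, taken over $i,j\le2N$ with $0<|i-j|\le Av$. This sum is at most the total of its values at the 36 vectors $y$, and each of those has mean at most $4ANvs^4$. By Markov's inequality, the probability that it exceeds $\delta v^4$ while $V_N\le v$ is at most $CA\delta^{-1}vq\cdot Nqe^{-Nq/4}$. These probabilities are again summable.

*Step 4: conclusion.* Given $n$, choose $N$ with $N<n\le2N$, let $v$ be the least power of two with $v\ge V_n$, and put $\mu_n=\mu(v)$. Then $V_N\le v$, and $x_i=\xi_i$ for $i\le n$. By (A3) and (4), $\mu_n\to0$ and $\|\xi\|/V\to1$.

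Apply Step 3 with $\delta$ tending to zero through a sequence, and with $A$ running through the integers. This proves (d). With (16), it also gives a random sequence $\delta_n\to0$ such that, for all $k$, the number $\delta_n^2(V^2/\bar k+V)$ bounds each of the following:

- $|W_k^\circ[\xi]|$ and $|(W_k^{\mathsf T}W_k)^\circ[\xi]|$;
- $|Q_n(k)|$, when $k\le n$;
- $|T(I)|/|I|$, when $|I|=k$.

We may assume that $\delta_n\ge(V/n)^{1/2}$. Put $\Lambda=V/\delta_n$. Then $V/\Lambda\to0$ and $\Lambda/n\to0$, and the bound above is eventually at most $2\delta_ne(k)$. This proves (c). It also proves (a), because $W_k$ has zero diagonal and (13) controls the diagonal of $W_k^{\mathsf T}W_k$.

For (b), extend $\xi$ by zero to all integers and let $\hat\xi$ be its Fourier transform. The bound on $Q_n$ gives $\|\kappa_l*\xi\|^2\le CV^2/l$ for $2\le l\le\Lambda$. Since $\hat\kappa_l(z)\ge\cos1$ for $|z|\le1/l$,

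$$\int_{|z|\le u}|\hat\xi(z)|^2dz\le CV^2u\qquad(1/\Lambda\le u\le\pi),$$

where for $u>1/2$ we have simply used Parseval's identity. Summing over dyadic shells gives

$$\int_{-\pi}^{\pi}\frac{|\hat\xi(z)|^2}{1+k^2z^2}\,dz\le CV^2/k\qquad(2\le k\le\Lambda).$$

By the Cauchy–Schwarz inequality, (b) holds for finitely supported $g$ on the integers, with the norms taken over all integers. Given $g\in\mathbb R^n$, extend it linearly to zero over a distance $k$ at each end. This adds at most $Ck(g_1^2+g_n^2)$ to $\|g\|^2+k^2\|\nabla g\|^2$. Averaging $g_1^2\le2g_i^2+2k\|\nabla g\|^2$ over $i\le k$, and likewise at the other end, bounds the addition by $C(\|g\|^2+k^2\|\nabla g\|^2)$. This proves (b). ∎

PROOF OF LEMMA 2. Put $R^2=\Phi(L)^2+V^2/L$, $l=\min(k^*,L)$ and

$$g=b_{k^*}-b_L=W_{k^*}\theta-W_L\theta .$$

By (14) and the growth bound on $\Phi$, we have $\|b_L\|\le CR$ and $l\|\nabla g\|\le C\Phi(l)\le CR$. By (5) and the minimizing property of $k^*$,

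$$\|b_{k^*}+W_{k^*}\xi\|^2\le\|b_L+W_L\xi\|^2+2\xi\cdot W_{k^*}\xi-2\xi\cdot W_L\xi+2\xi\cdot g .$$

Lemma 1(a), and Lemma 1(b) at $k=l$, therefore give

$$\|b_{k^*}+W_{k^*}\xi\|^2\le CR^2+o(1)V^2/l+CVl^{-1/2}(\|b_{k^*}\|+R).$$

The $o(1)$ term depends only on the errors.

If $k^*\ge L$, then $Vl^{-1/2}\le R$, $e(k^*)\le R^2$ and $\|W_{k^*}\xi\|\le CR$. The last display gives $\|b_{k^*}\|\le CR$.

If $k^*<L$, then $l=k^*$. Now $\|b_{k^*}\|\le CR$ by (14), and $\|W_{k^*}\xi\|\ge cVl^{-1/2}$ by Lemma 1(a). The last display gives $Vl^{-1/2}\le CR$ for large $n$. ∎

PROOF OF LEMMA 3. At any $t$, the kernel values in (2) are supported on at most $3\bar k$ consecutive indices and have bounded total variation. Summation by parts gives (6).

We next show that the bias of (2) at $\lambda^*$ tends to zero uniformly. Lemma 2 with $L=\Lambda$ gives

$$\|b_{k^*}\|^2\le C[n\omega(\Lambda/n)^2+V^2/\Lambda]=o(n).$$

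Suppose that $\lambda^*\to\lambda\in(0,\infty]$ along a subsequence. Passing to the limit in the Riemann sums shows that

$$\int_0^1K[(s-t)/\lambda]\,[\theta(s)-\theta(t)]\,ds=0\quad\text{for all }t\in[0,1].$$

The set on which $\theta$ attains its maximum is then open as well as closed. So $\theta$ is constant and there is no bias. In every other case $\lambda^*\to0$, and the bias is at most $\omega(\lambda^*)$. Hence $\mathrm{SUP}(\lambda^*)=U(k^*)+o(1)$.

By Lemma 1(c),

$$\Big(\sum_I\xi_i\Big)^2=\sum_I\xi_i^2+T(I)\le CV^2(1+|I|/\Lambda).$$

Applying (6) to $\xi$ gives, uniformly in $k$,

$$U(k)\le|\mu_n|+CV/\bar k+CV/\Lambda. \tag{18}$$

Since $V/n\to0$, this proves (a).

For (b), it suffices by (18) to treat $cV\le k^*\le AV$ with $A$ fixed. For $|I|\le3AV$, Lemma 1(d) and the hypothesis $M/V\to0$ give

$$\Big(\sum_I\xi_i^2\Big)^2\le\|\xi\|^2\max_i\xi_i^2+o(V^4)=o(V^4).$$

Also $T(I)=o(V^2)$. So $\sum_I\xi_i=o(V)$ uniformly, and (6) applied to $\xi$ proves (b).

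For (c), choose $i$ with $|\varepsilon_i|=M$, and put $K_j=K[(j-i)/k^*]$. The matrix $(K_jK_{j'})$ is supported on a square of side $O(V)$ and has $|\cdot|_*\le C$. By (17) and Lemma 1(c),

$$\Big(\sum_jK_j\xi_j\Big)^2=\sum_jK_j^2\xi_j^2+o(V^2)\ge K(0)^2(M-|\mu_n|)^2-o(V^2).$$

Since $\sum_jK_j=O(V)$, $V=O(M)$ and $\mu_n\to0$, the smoothed noise at $t_i$ stays away from zero. ∎

PROOF OF LEMMA 4. Approximating $\theta$ by a step function, and rounding shifts down to multiples of $1/n$, gives

$$|\Phi(l)-\sqrt n\,\varphi(l/n)|\le3\sqrt n\,\omega(1/n)\qquad(l\ge1). \tag{19}$$

Write $X=\sqrt n\,\varphi(h)$, which is positive by (4) and (8). Take $L=\eta nh$. By (7), (8) and (19), $\Phi(L)\le(B\eta^\tau+3\eta)X$ and $V^2/L\le\eta X^2$. If $\eta$ is small enough, Lemma 2 and (19) give

$$\|b_{k^*}\|\le X/8,\qquad\Phi(nh)\ge3X/4 .$$

Suppose that $k^*>Dnh$. Then $t=\min(k^*,n)/(nh)\ge D$. Since $\theta=W_{k^*}\theta-b_{k^*}$, it follows from (14), (19) and (7) that

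$$\Phi(nh)\le2\|b_{k^*}\|+nh\|\nabla W_{k^*}\theta\|\le X/4+Ct^{-1}(Bt^{3/4}+3)X .$$

For $D$ large enough the right side is at most $X/2$. This contradiction completes the proof. ∎
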